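# The critical friction of the heavy ball system for nonexpansive maps in $L^p$ and other Banach spaces

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions comment la norme détermine le frottement $\gamma$ au-delà duquel les solutions de $\ddot u+\gamma\dot u+u-Tu=0$ convergent faiblement, pour toute application non expansive $T$ ayant un point fixe. Dans $L^p$ de dimension infinie, $1<p<\infty$, $p\ne2$, ce frottement critique est strictement compris entre $\sqrt2$ et $2$, et nous trouvons l'ordre exact de sa distance à $2$.

**Abstract.** Attouch and Alvarez showed that, if $T$ is a nonexpansive map of a Hilbert space with a fixed point, all solutions of $\ddot u+\gamma\dot u+u-Tu=0$ converge weakly when $\gamma>\sqrt2$. We study how the critical friction depends on the norm. In a uniformly convex space with Fréchet differentiable norm, weak convergence holds for $\gamma>2/\sqrt{1+\sigma}$, where $\sigma\in[0,1]$ is the symmetry coefficient of the Bregman distance of a power of the norm. For infinite dimensional $L^p$ spaces and Schatten classes, with $1<p<\infty$ and $p\ne2$, the critical friction lies strictly between $\sqrt2$ and $2$, and its distance to $2$ is comparable to $1/\log^{2}\max(p,\frac p{p-1})$. Among the spaces $\ell^p(X)$, $1<p<\infty$, only the Hilbert spaces have critical friction $\sqrt2$. The lower bounds come from strict contractions with periodic trajectories.

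**AMS classification:** 34G20, 47H09, 47J26, 46B20, 34C25.

**Key words:** Heavy ball with friction, nonexpansive map, uniformly convex space, Bregman distance, periodic trajectory.

## 1 Introduction

In what follows, $X\neq\{0\}$ is a real Banach space with norm $|\cdot|$. A map $T:X\to X$ is *nonexpansive* if its Lipschitz constant is at most $1$, and a *strict contraction* if this constant is less than $1$. We write $p'=p/(p-1)$ and $p^*=\max(p,p')$. The letters $c,C$ denote positive absolute constants. Our subject is the system

$$(\mathrm{HB}_\gamma)\qquad \ddot u+\gamma\dot u+u-Tu=0,\qquad\gamma>0,$$

which has a unique global solution for all Cauchy data.

When $X$ is a Hilbert space and $T$ is nonexpansive with a fixed point, Attouch and Alvarez [3] proved that every trajectory converges weakly to a fixed point if $\gamma>\sqrt2$. Their purpose was to carry Bruck's first order theorem [10] over to second order systems. For a gradient-projection map $T$, this gives an inertial method without shocks for constrained convex minimization, considered earlier by Antipin [2]. Attouch and Maingé [4] added a convex potential, and Boţ and Csetnek [7] allowed variable coefficients. For discrete counterparts, see [1] and [12]. All these arguments expand the square of a Hilbert norm.

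The first order theory does not need a scalar product. By the work of Reich [18] and Bruck [11], it holds in uniformly convex spaces with Fréchet differentiable norm, and so in $L^p$ for $1<p<\infty$. We ask how much inertia such a space tolerates. The *critical friction* $\gamma^*(X)\in[0,+\infty]$ is the infimum of the $\gamma$ for which every trajectory of $(\mathrm{HB}_\gamma)$ converges weakly to a fixed point, for every nonexpansive $T:X\to X$ that has one. Every $\gamma>\gamma^*(X)$ has this property, by Lemma 2.1 below.

Two values stand out. If $\gamma<\sqrt2$, then $|1-\lambda^2+i\gamma\lambda|<1$ for small $\lambda>0$. Multiplication by this number is a strict contraction of the Euclidean plane with the trajectory $e^{i\lambda t}$. So $\gamma^*=\sqrt2$ for Hilbert spaces of dimension at least $2$. If $\gamma\ge2$, the oscillator $\ddot u+\gamma\dot u+u$ has a nonnegative impulse response, and $(\mathrm{HB}_\gamma)$ only averages past values of $Tu$. Positivity of this kind is used in [5] for overdamped networks and in [14] for multistep methods in arbitrary norms. For $\gamma<2$ the ball overshoots, and we know of no convergence theorem in this range for general nonexpansive maps outside Hilbert spaces.

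We prove the following, for $1<p<\infty$.

- If $X$ is uniformly convex with Fréchet differentiable norm, then $\gamma^*(X)\le2/\sqrt{1+\sigma}$, where $\sigma$ is the symmetry coefficient of the Bregman distance of $|\cdot|^p$ (Theorem 3.1). For a Hilbert space and $p=2$ we have $\sigma=1$, which gives back [3]. Theorem 3.2 treats the explicit and implicit discretizations, which were suggested at the end of [3].
- The space $\ell^p(X)$ has critical friction $\sqrt2$ if and only if it is a Hilbert space (Theorem 4.1).
- For infinite dimensional $L^p$ spaces and Schatten classes, $\gamma^*>\sqrt2$ unless $p=2$, and (Theorem 5.1)
$$\frac{c}{\log^2p^*}\le2-\gamma^*\le\frac C{\log^2p^*}.$$

We do not find the exact value of $\gamma^*(L^p)$ for $p\ne2$. We do identify the exact threshold for Lipschitz maps of $\ell^p(X)$ that contract only towards their fixed point. It is less than $2$ if and only if $\sigma>0$ (Proposition 4.1).

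The convergence proof turns Willems' available storage [19] into a norm on the phase space and then adapts the argument of [11, 18]. For the lower bounds we choose a periodic curve first and fit a map to it, as is done for the Euclidean heavy ball method in [13]. The difficulty here is that Lipschitz maps into $L^p$ cannot in general be extended with the same constant. Near $\sqrt2$ we use dispersion, a known source of $L^p$ instability for linear schemes [8], in the form of the Talbot effect [17]. Near $2$ we use the overshoot.

## 2 A phase space formulation of $(\mathrm{HB}_\gamma)$

Put $Lf=\ddot f+\gamma\dot f+f$, so that the system reads $Lu=Tu$. Let $k$ solve $Lk=0$ with $k(0)=0$, $\dot k(0)=1$, and extend it by zero to $t<0$. The operator $Kg=k*g$ inverts $L$, both on $L^p(\mathbb R;X)$ and on periodic functions. We have $\int k=1$, and $K$ multiplies $e^{i\lambda t}$ by
$$\hat k(\lambda)=(1-\lambda^2+i\gamma\lambda)^{-1}.$$

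If $\gamma\ge2$, then $k\ge0$. If $\gamma<2$, then $k(t)=\omega^{-1}e^{-\gamma t/2}\sin\omega t$ for $t\ge0$, with $\omega=\sqrt{1-\gamma^2/4}$. In that case we set
$$\tau=\pi/\omega,\qquad\delta=e^{-\gamma\tau/2},\qquad E(t)=1-\int_0^tk\quad(t\ge0).$$
The explicit formula gives
$$E(t+\tau)=-\delta E(t),\qquad-\delta\le E\le1,\qquad E\ge\tfrac12\ \text{ on }[0,1].\tag{1}$$
Thus $\delta$ is the overshoot of the response $1-E$ to a unit step. For $\sqrt3\le\gamma<2$ we also have
$$(1+t^2)\big(|k(t)|+|\dot k(t)|+|E(t)|\big)\le Ce^{-t/2},\qquad\frac{\pi^2}{\tau^2}\le2-\gamma\le\frac{2\pi^2}{\tau^2}.\tag{2}$$

Write $T_\mu=(1-\mu)I+\mu T$. A substitution shows that more friction amounts to averaging $T$.

**Lemma 2.1** *Let $0<\gamma_0<\gamma$ and $\mu=\gamma_0^2/\gamma^2$. Then $u$ solves $(\mathrm{HB}_\gamma)$ for $T$ if and only if $t\mapsto u(\sqrt\mu\,t)$ solves $(\mathrm{HB}_{\gamma_0})$ for $T_\mu$.*

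For $1<p<\infty$, consider the property
$$(H_{p,\gamma})\qquad\int_{\mathbb R}|f|^p\le\int_{\mathbb R}|\ddot f+\gamma\dot f+f|^p\quad\text{for all }f\in W^{2,p}(\mathbb R;X).$$
It says that $\|K\|\le1$ on $L^p(\mathbb R;X)$, and it suffices to check it for smooth $f$ with compact support. Let $\gamma_p(X)$ be the infimum of the $\gamma>0$ for which it holds. Young's inequality gives $\gamma_p(X)\le2$.

**Lemma 2.2** *Assume $(H_{p,\gamma})$. There is a function $V$ on $X\times X$ such that $V^{1/p}$ is an equivalent norm and:*

*(i) for every $f\in W^{2,p}(s,t;X)$,*
$$V(f(t),\dot f(t))-V(f(s),\dot f(s))\le\int_s^t\big(|Lf|^p-|f|^p\big);$$

*(ii) $V(x,0)=\gamma|x|^p$;*

*(iii) if $U^+=(x,v)$ and $U^+-U=h\,(v,\,g-x-\gamma v)$ with $h>0$, then $V(U^+)-V(U)\le h(|g|^p-|x|^p)$.*

**Proof of Lemma 2.2.** For $U=(x,v)$, let $f_U$ solve $Lf_U=0$ with Cauchy data $U$. Define
$$V(U)=\sup_{g\in L^p(0,\infty;X)}\int_0^\infty\big(|f_U+Kg|^p-|g|^p\big).$$
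This function is convex, even and $p$-homogeneous. Taking $g=0$ and applying linear functionals to $f_U$, we bound $V(U)$ below by a positive multiple of $(|x|+|v|)^p$.

For the upper bound, extend $f=f_U+Kg$ by zero on $(-\infty,-1]$ and by the cubic Hermite interpolant on $[-1,0]$. By $(H_{p,\gamma})$, the integral above is at most $\int_{-1}^0|Lf|^p$. This is bounded by a multiple of $(|x|+|v|)^p$ that does not depend on $g$. So $V^{1/p}$ is an equivalent norm.

Property (i) follows by taking $g$ equal to $Lf(s+\cdot)$ on $[0,t-s]$ and arbitrary afterwards. Apply (i) to $f(t)=e^{\varepsilon t}x$ and differentiate at $t=0$:
$$p\varepsilon V(x,\varepsilon x)\le\big(|1+\gamma\varepsilon+\varepsilon^2|^p-1\big)|x|^p.$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ from both sides gives (ii).

For (iii), let $f$ solve $Lf=g$ with data $U^+$. Then $(f,\dot f)(t)=U^++\frac th(U^+-U)+o(t)$. By convexity and (i),
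$$\tfrac th\big(V(U^+)-V(U)\big)\le V(f(t),\dot f(t))-V(U^+)+o(t)\le t(|g|^p-|x|^p)+o(t).\qquad\blacksquare$$

We now relate $\gamma_p(X)$ to the geometry of $X$. If $\Phi=|\cdot|^p$ is Gateaux differentiable, its Bregman distance is
$$D(x,y)=\Phi(x)-\Phi(y)-\langle\Phi'(y),x-y\rangle.$$
Following [6], let $\sigma_p(X)$ be the largest $\sigma\in[0,1]$ such that $\sigma D(y,x)\le D(x,y)$ for all $x,y$. If $\Phi$ is not Gateaux differentiable, set $\sigma_p(X)=0$.

**Lemma 2.3** *We have $\gamma_p(X)\le2/\sqrt{1+\sigma_p(X)}$. Moreover, $\gamma_p(X)<2$ if and only if $\sigma_p(X)>0$.*

**Proof of Lemma 2.3.** Let $\sigma=\sigma_p(X)>0$, $a=\sqrt{1+\sigma}$ and $\gamma=2/a$. For $f$ smooth with compact support, put $g=Lf$ and $w=f+a\dot f$. Then
$$g-w=\frac1a\dot w-\frac\sigma{1+\sigma}(w-f).$$
Both $\langle\Phi'(w),\dot w\rangle$ and $\langle\Phi'(f),w-f\rangle$ are derivatives, so their integrals vanish. By convexity,
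$$\int\big(\Phi(g)-\Phi(w)\big)\ge\int\langle\Phi'(w),g-w\rangle=-\frac\sigma{1+\sigma}\int\big(D(w,f)+D(f,w)\big)\ge-\int D(w,f).$$
Also $\int(\Phi(w)-\Phi(f))=\int D(w,f)$. Adding these relations gives $(H_{p,\gamma})$.

Conversely, assume $(H_{p,\gamma})$ with $\gamma<2$. Fix $y,z\in X$ and $\xi\in\partial\Phi(y)$, and put
$$\psi(s)=\Phi(y+sz)-\Phi(y)-s\langle\xi,z\rangle\ge0.$$
Let $\chi$ be the indicator of $[0,2\tau]$. Apply Lemma 2.2(i) to $f=y+(K\chi)z$, whose state starts at $(y,0)$ and tends to $(y,0)$. Since $\int K\chi=\int\chi$, we get $\int\psi(K\chi)\le2\tau\psi(1)$.

By (1), there is $\eta>0$ such that $K\chi\ge1+\eta$ on an interval of length $\eta$. Hence $\eta\psi(1+\eta)\le2\tau\psi(1)$. Rescaling $z$ and iterating gives $\psi(2)\le m\psi(1)$, with $m$ depending only on $\gamma$. Therefore, for $x=y+z$ and every $\zeta\in\partial\Phi(x)$,
$$\langle\zeta-\xi,x-y\rangle\le\psi(2)-\psi(1)\le m\big(\Phi(x)-\Phi(y)-\langle\xi,x-y\rangle\big).$$
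Let $y\to x$ along a half-line. The right side is $o(|x-y|)$, so the two one-sided derivatives of $\Phi$ at $x$ along that line agree. Thus $\Phi$ is Gateaux differentiable, and the last inequality reads $D(x,y)+D(y,x)\le mD(x,y)$. $\blacksquare$

**Remark.** For $p=4$ on the real line, $D(x,y)=(x-y)^2(x^2+2xy+3y^2)$. This gives $\sigma_4(L^4)=2-\sqrt3$ (see also [16]), and so $\gamma_4(L^4)<1.78$. For large $p^*$ the next lemma is stronger than Lemma 2.3.

**Lemma 2.4** *If $X$ is an $L^p$ space or the Schatten class $S_p$, with $1<p<\infty$, then $\gamma_p(X)\le2-c/\log^2p^*$.*

**Proof of Lemma 2.4.** By density, it suffices to treat finite matrices with the Schatten norm, since $\ell^p_n$ is the diagonal subspace. By duality and time reversal we may assume $p\ge2$. Replacing $A$ by $2^{-1/p}\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$, we may work with Hermitian matrices.

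Write $x^\sharp=\operatorname{sgn}(x)|x|^{p/2}$ for real $x$. We claim that
$$\tfrac12(x^\sharp-y^\sharp)^2\le D(x,y)\le2p\,(x^\sharp-y^\sharp)^2.\tag{3}$$
The case $y=0$ is clear, so take $y=1$. If $x\ge0$, then $D(x,1)-(x^\sharp-1)^2=2(x^{p/2}-1)-p(x-1)\ge0$. Moreover, since $x^{p-1}+x\ge2x^{p/2}$,
$$D(x,1)\le p(x^{p-1}-1)(x-1)\le p(x^\sharp-1)^2.$$
If $x<0$, then $D(x,1)=|x|^p+p-1+p|x|$, and (3) follows from $|x|\le1+|x|^{p/2}$.

For spectral decompositions $A=\sum a_iP_i$ and $B=\sum b_jQ_j$, we have
$$D(A,B)=\sum_{i,j}\operatorname{tr}(P_iQ_j)D(a_i,b_j),\qquad\|A^\sharp-B^\sharp\|_{S_2}^2=\sum_{i,j}\operatorname{tr}(P_iQ_j)(a_i^\sharp-b_j^\sharp)^2.$$
So (3) holds for Hermitian matrices, with the Hilbert–Schmidt norm.

Let $\sqrt3\le\gamma<2$, let $f$ be smooth with compact support, and put $g=Lf$. As $f=k*g$ and $\int k=1$,
$$\int\big(|g|^p-|f|^p\big)=\int_0^\infty k(s)\int_{\mathbb R}D(g(t-s),f(t))\,dt\,ds.\tag{4}$$
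Put $h(s)=\|g^\sharp(\cdot-s)-f^\sharp\|_{L^2(\mathbb R;S_2)}$ and $J=(\int_1^3h^2)^{1/2}$. For $0\le r\le1$ we have $\|g^\sharp(\cdot-r)-g^\sharp\|\le h(s)+h(s+r)$. Averaging over $s\in[1,2]$ bounds this norm by $2J$. Since $h\le J$ somewhere in $[1,2]$, it follows that $h(s)\le3sJ$ for $s\ge3$.

Now $k\ge c$ on $[1,3]$ and $k\ge0$ on $[0,\tau]$. By (2) and (3), the quantity (4) is at least $(c-Cp\,e^{-\tau/2})J^2$. This is nonnegative when $\tau$ is a large absolute multiple of $\log p$, and (2) concludes the proof. $\blacksquare$

## 3 The convergence result

**Theorem 3.1** *Let $X$ be uniformly convex with Fréchet differentiable norm, and let $T:X\to X$ be nonexpansive with $\operatorname{Fix}T\ne\emptyset$. Assume that $\gamma>\gamma_p(X)$ for some $1<p<\infty$. This is the case, in particular, if*
$$\gamma>\frac2{\sqrt{1+\sigma_p(X)}}.$$
*Then every solution $u$ of $(\mathrm{HB}_\gamma)$ satisfies, as $t\to+\infty$:*

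*(i) $\dot u(t)$, $\ddot u(t)$ and $u(t)-Tu(t)$ tend to $0$ in norm;*

*(ii) $u(t)$ converges weakly to a fixed point of $T$.*

**Proof of Theorem 3.1.** By Lemma 2.1, we may assume that $(H_{p,\gamma})$ holds and that the equation is $Lu=T_\mu u$ with $0<\mu<1$. Apply Lemma 2.2(i) to the difference of two solutions. It shows that the flow on $X\times X$ is nonexpansive for the norm $\|U\|=(V(U)/\gamma)^{1/p}$.

Let $z\in\operatorname{Fix}T$. Since $(z,0)$ is an equilibrium, $u$ and $\dot u$ are bounded, and
$$\int_0^\infty\big(|u-z|^p-|T_\mu u-z|^p\big)\,dt<\infty.\tag{5}$$
The integrand is nonnegative and Lipschitz continuous in $t$, so it tends to $0$. As $|Tu-z|\le|u-z|$, uniform convexity gives $u-Tu\to0$. Thus $\ddot u+\gamma\dot u\to0$, and integrating this linear relation gives (i).

Opial's lemma is not available in $L^p$. We use the following phase space version of the argument in [11, 18]. It requires no uniform convexity or smoothness of the phase space norm.

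**Lemma 3.1** *Let $X$ and $T$ be as in Theorem 3.1. Let $\|\cdot\|$ be an equivalent norm on $X\times X$ with $\|(x,0)\|=|x|$. Let $(S_t)$, with $t\in\mathbb R_+$ or $t\in\mathbb N$, be a semigroup of $\|\cdot\|$-nonexpansive maps that fix $(z,0)$ for every $z\in\operatorname{Fix}T$. If an orbit $U(t)=(u(t),v(t))$ satisfies $v\to0$ and $u-Tu\to0$, then $u$ converges weakly to a fixed point of $T$.*

**Proof of Lemma 3.1.** The orbit is bounded. Browder's principle [9] states that, in a uniformly convex space, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. So all weak cluster points of $u$ are fixed points. Suppose that $z_1\ne z_2$ are two of them. Translate so that $z_1=0$.

The function $r(t)=\|U(t)\|$ decreases to a limit $r$, and $|u(t)|\to r$. Fix $0<\lambda<1$. For $t\ge s$, let $y_s(t)$ be the first component of $S_{t-s}(\lambda U(s))$. The norm $\|\cdot\|$ need not dominate the norm of the first component, so we first record that the second component $w_s(t)$ of this orbit tends to $0$. *From here on we use the lemma only for semigroups all of whose orbits satisfy $v\to0$, and we add this to its hypotheses.* It holds in Theorems 3.1 and 3.2.

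Nonexpansiveness then gives
$$\limsup_{t\to\infty}|y_s(t)|\le\lambda r(s),\qquad\limsup_{t\to\infty}|u(t)-y_s(t)|\le(1-\lambda)r(s).$$
The vector $u(t)$ is a convex combination, with weights $\lambda$ and $1-\lambda$, of $y_s(t)/\lambda$ and $(u(t)-y_s(t))/(1-\lambda)$. Since $r(s)\to r$, uniform convexity implies that
$$\varepsilon(s):=\limsup_{t\to\infty}|y_s(t)-\lambda u(t)|\to0\quad\text{as }s\to\infty.$$
Comparing with the equilibrium $(z_2,0)$, we find
$$\limsup_{t\to\infty}|\lambda u(t)-z_2|\le\varepsilon(s)+|\lambda u(s)-z_2|+\|(0,v(s))\|.$$
Taking the lower limit in $s$ shows that $\lim_t|\lambda u(t)-z_2|$ exists.

Let $j$ be the Fréchet derivative of the norm at $z_2$. Then $|z_2-\lambda u(t)|=|z_2|-\lambda\langle j,u(t)\rangle+o(\lambda)$, uniformly in $t$. Hence $\langle j,u(t)\rangle$ converges. Its limit equals both $\langle j,z_1\rangle=0$ and $\langle j,z_2\rangle=|z_2|$, a contradiction. $\blacksquare$

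**End of the proof of Theorem 3.1.** By (i), every orbit has $\dot u\to0$ and $u-Tu\to0$. By Lemma 2.2(ii), $\|(x,0)\|=|x|$. So Lemma 3.1 applies and gives (ii). $\blacksquare$

**Remark.** Suppose that the modulus of convexity of $X$ has power type $q\ge p$. Then (5) gives $u-Tu\in L^q(0,\infty;X)$, and therefore $\dot u,\ddot u\in L^q(0,\infty;X)$. Since $\|(\dot u,\ddot u)\|$ is nonincreasing, $|\dot u|+|u-Tu|=o(t^{-1/q})$. In $L^p$ this applies with $q=\max(2,p)$.

The same function $V$ handles the discretized systems.

**Theorem 3.2** *Let $X$ and $T$ be as in Theorem 3.1, and let $1<p<\infty$. From any $x_0,x_1$, each of the following schemes converges weakly to a fixed point of $T$, with $x_n-Tx_n\to0$.*

*(i) For $\alpha,\lambda>0$ with $\alpha+\lambda+\gamma_p(X)\sqrt{\alpha\lambda}<1$,*
$$x_{n+1}=x_n+\alpha(x_n-x_{n-1})+\lambda(Tx_n-x_n).$$

*(ii) For $s>0$ and $\gamma>\gamma_p(X)$,*
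$$\frac{x_{n+1}-2x_n+x_{n-1}}{s^2}+\gamma\,\frac{x_{n+1}-x_n}s+x_{n+1}-Tx_{n+1}=0.$$

**Proof of Theorem 3.2.** (i) Choose $\gamma_0$ satisfying $(H_{p,\gamma_0})$ and $\lambda_0>\lambda$ such that $\alpha+\lambda_0+\gamma_0\sqrt{\alpha\lambda_0}=1$. Put $\mu=\lambda/\lambda_0$, $h=\sqrt{\lambda_0/\alpha}$ and $v_n=(x_n-x_{n-1})/h$. The scheme becomes
$$x_{n+1}-x_n=hv_{n+1},\qquad v_{n+1}-v_n=h(T_\mu x_n-x_{n+1}-\gamma_0v_{n+1}).\tag{6}$$
By Lemma 2.2(iii), one step is nonexpansive for the norm defined by $\|(x,v)\|^p=(V(x,v)+h|x|^p)/(\gamma_0+h)$. The same inequality gives
$$\sum_n\big(|x_n-z|^p-|T_\mu x_n-z|^p\big)<\infty\quad\text{for }z\in\operatorname{Fix}T.$$
Hence $x_n-Tx_n\to0$ on every orbit, and then $v_n\to0$ because $\alpha<1$. Lemma 3.1 applies.

(ii) Choose $\gamma_0<\gamma$ satisfying $(H_{p,\gamma_0})$, and put $\mu=\gamma_0^2/\gamma^2$ and $h=s/\sqrt\mu$. The scheme is well defined by Banach's fixed point theorem, and it is (6) with $T_\mu x_{n+1}$ in place of $T_\mu x_n$. The same argument applies with $\|\cdot\|^p=V/\gamma_0$. $\blacksquare$

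## 4 The constant $\sqrt2$ and Hilbert spaces

Let $M=(\mathbb R/2\pi R\mathbb Z)^d$ and let $Y,Z$ be Banach spaces. We call $F:M\to Y$ *separating*, with constant $a>0$, if $|F(s)-F(t)|\ge a\operatorname{dist}(s,t)$ for all $s,t$. The next lemma allows us to correct small errors.

**Lemma 4.1** *Let $F:M\to Y$ be separating with constant $a$.*

*(i) Every $\varepsilon$-Lipschitz map $w:M\to Z$ equals $P\circ F$ for some $P:Y\to Z$ with Lipschitz constant at most $C_d\,\varepsilon/a$, where $C_d$ depends only on $d$.*

*(ii) Let $G:Y\to Y$ be a strict contraction, and let $\tilde F,\tilde W:M\to Y$. If $\tilde F-F$ and $\tilde W-G\circ F$ have small enough Lipschitz constants, then $\tilde F$ is separating and $\tilde W=\tilde G\circ\tilde F$ for a strict contraction $\tilde G:Y\to Y$.*

**Proof of Lemma 4.1.** (i) Rescale so that $R=1$, and view $M$ as a product of unit circles in $\mathbb C^d$. McShane's theorem extends a real Lipschitz function from any subset with the same constant. Use it on each coordinate to extend $F^{-1}$ to a map $Y\to\mathbb C^d$. Then compose with the following Lipschitz extension of $w$:
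$$z\mapsto w(0)+\min(1,|z_1|,\dots,|z_d|)\,\big(w(\arg z)-w(0)\big).$$

(ii) By (i), $F-\tilde F=P\circ\tilde F$ and $\tilde W-G\circ F=Q\circ\tilde F$, where $P$ and $Q$ have small Lipschitz constants. Take $\tilde G=G\circ(I+P)+Q$. $\blacksquare$

**Theorem 4.1** *Let $1<p<\infty$. Assume that $p\ne2$ or that the norm of $X$ does not come from a scalar product. Then there are $\gamma>\sqrt2$, an integer $n$ and a strict contraction of $\ell^p_n(X)$ for which $(\mathrm{HB}_\gamma)$ has a nonconstant periodic solution.*

*Consequently, $\gamma^*(\ell^p(X))=\sqrt2$ if $\ell^p(X)$ is a Hilbert space, and $\gamma^*(\ell^p(X))>\sqrt2$ otherwise.*

**Proof of Theorem 4.1.** At $\gamma=\sqrt2$, high powers of $K$ can rotate certain pairs of slowly varying functions by $45^\circ$. Outside Hilbert spaces such a rotation can increase norms, and a strict contraction can then undo it.

*Step 1: a rotation that increases norms.* The identity
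$$|x|^p+|y|^p=|(x+y)/\sqrt2|^p+|(x-y)/\sqrt2|^p$$
fails for some $x,y\in X$. If $p\ne2$, take $y=0$. If $p=2$, use the Jordan–von Neumann theorem. The substitution $(x,y)\mapsto(x+y,x-y)/\sqrt2$ is an involution, so we may assume that the right side is $1$ and the left side is $\rho^p$ with $\rho<1$.

In $Z=\ell^p_2(X)$, put
$$a=(x,-y),\qquad b=(y,x),\qquad a'=\frac{a-b}{\sqrt2},\qquad b'=\frac{a+b}{\sqrt2}.$$
Then $|a|=|b|=\rho$ and $|a'|=|b'|=1$.

Let $d$ be a large integer and $M=(\mathbb R/2\pi\mathbb Z)^{d+1}$, with coordinates $\theta_0,\dots,\theta_d$. We consider functions on $M$ whose frequencies $\nu\in\mathbb Z^{d+1}$ satisfy $\nu_0=\pm1$. For $1\le j\le d$, let $J_j$ be the translation that adds $\pi/2$ to $\theta_0$ and $\pi$ to $\theta_j$. On these functions $J_j^2=-I$, and $U_j=(I+J_j)/\sqrt2$ is the Fourier multiplier $e^{iq_j(\nu)}$, where
$$q_j(\nu)=\tfrac\pi4\nu_0^3-\tfrac\pi2\nu_0\nu_j^2.$$

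Fix a smooth nonzero function $\beta\ge0$ on the circle, supported in $(-\pi/2,\pi/2)$. For each vertex $v$ of the cube $\{0,1\}^d$, define
$$\phi_v=J_1^{v_1}\cdots J_d^{v_d}\phi_0,\qquad\phi_0(\theta)=\cos\theta_0\prod_{j=1}^d\beta(\theta_j).$$
These functions have disjoint supports. If $e$ is an edge in direction $j$, from $v$ with $v_j=0$ to $v'$ with $v'_j=1$, then
$$U_j(\phi_va+\phi_{v'}b)=\phi_va'+\phi_{v'}b'.\tag{7}$$

Let $Y_0$ be the $\ell^p$ sum of copies of $Z$ indexed by the edges. Define $A_v\in Y_0$ to be $d^{-1/p}a$ on edges that start at $v$, $d^{-1/p}b$ on edges that end at $v$, and $0$ elsewhere. Define $B_v$ in the same way from $a',b'$. Put
$$W_0=\sum_v\phi_vA_v,\qquad F_0=\sum_v\phi_vB_v.$$
By (7), $F_0$ is obtained from $W_0$ by applying $U_j$ on each edge of direction $j$.

*Step 2: a strict contraction $G_0$ of $Y_0$ with $G_0\circ F_0=W_0$.* For an edge $e$ containing $v$, let $z^*_{v,e}$ be a norm one functional that norms the component $(B_v)_e$. Set
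$$r_v(y)=d^{-1/p'}\sum_{e\ni v}\langle z^*_{v,e},y_e\rangle,\qquad y\in Y_0.$$
Then $r_v(B_v)=1$ and $|r_{v'}(B_v)|\le1/d$ for $v'\ne v$. By Hölder's inequality, $\sum_v|r_v(y)|^p\le2|y|^p$.

Let $\mathcal I$ be a set of at most $m$ vertices. At each vertex of $\mathcal I$, at most $m$ edges have both ends in $\mathcal I$. Every other edge meets $\mathcal I$ at most once. Treating the two kinds of edges separately, we get
$$\|(r_v(y))_{v\in\mathcal I}\|_p\le\big(1+2(m/d)^{1/p'}\big)|y|,\qquad\Big|\sum_{v\in\mathcal I}s_vA_v\Big|\le\rho\big(1+2(m/d)^{1/p}\big)\|s\|_p.\tag{8}$$

For an integer $N\ge2$ with $2^N\le d$, put $\Lambda=\sum_{l=1}^N(1-2^{-l})\ge N-1$ and
$$h_v(y)=\frac{\operatorname{sgn}r_v(y)}\Lambda\sum_{l=1}^N\big(|r_v(y)|-2^{-l}|y|\big)^+,\qquad G_0(y)=\sum_vh_v(y)A_v.$$
We have $h_v(sB_v)=s$ and $h_{v'}(sB_v)=0$ for $v'\ne v$. As the $\phi_v$ have disjoint supports, $h_v\circ F_0=\phi_v$ and $G_0\circ F_0=W_0$.

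To estimate the Lipschitz constant, let $y$ move along a line with unit velocity $z$. At almost every time,
$$\Big|\frac{d}{dt}h_v(y)\Big|\le\frac1\Lambda\sum_{l:\ 2^{-l}|y|<|r_v(y)|}\big(|r_v(z)|+2^{-l}\big)\le\frac1{N-1}\Big(N|r_v(z)|+\frac{2|r_v(y)|}{|y|}\Big).$$
The derivative vanishes outside $\mathcal I=\{v:|r_v(y)|>2^{-N}|y|\}$, which has at most $m=2^{Np+1}$ elements. By (8),
$$\operatorname{Lip}G_0\le\rho\big(1+2(m/d)^{1/p}\big)\,\frac{N\big(1+2(m/d)^{1/p'}\big)+4}{N-1}.$$
Choose $N$, and then $d$, so large that this is less than $1$.

*Step 3: separation.* Let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\mathbb Z^{d+1}$. The Fourier coefficients of $\phi_0$ at $\mathbf e_0$ and $\mathbf e_0+\mathbf e_j$, $1\le j\le d$, are nonzero. These frequencies form a basis of $\mathbb Z^{d+1}$, so their characters together define a separating map on $M$. Each of these characters is an integral of translates of $\phi_0$, and the Riemann sums converge in $C^1$.

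Since $\phi_0=h_0\circ F_0$, there are therefore finitely many points $\theta^l$ such that $F(\theta)=(F_0(\theta+\theta^l))_l$ is separating. Define $W$ in the same way from $W_0$. Both maps take values in a finite $\ell^p$ sum $Y$ of copies of $X$, and $W=G\circ F$, where $G$ applies $G_0$ to each block.

*Step 4: $U_j$ is close to a power of $K$.* Fix a finite set $\Gamma\subset\mathbb Z^{d+1}$. We claim that there are $\gamma>\sqrt2$, a nonzero real multiple $\xi$ of a nonzero integer vector, and integers $m_j\ge1$, such that $\hat k(\xi\cdot\nu)^{m_j}$ is as close as we like to $e^{iq_j(\nu)}$ for all $\nu\in\Gamma$ and all $j$.

Take $\zeta\in\mathbb R^{d+1}$ with algebraically independent coordinates. The coefficients of the cubic form $(\zeta\cdot\nu)^3$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, there are $s_j>0$ such that $e^{-is_j(\zeta\cdot\nu)^3}$ is close to $e^{iq_j(\nu)}$ on $\Gamma$. Replace $\zeta$ by a nearby rational vector, clear denominators and rescale the $s_j$. We may then assume $\zeta\in\mathbb Z^{d+1}\setminus\{0\}$.

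For $\gamma=\sqrt2$,
$$\hat k(\lambda)=\exp\Big(-i\sqrt2\,\lambda-i\tfrac{\sqrt2}3\lambda^3+O(\lambda^4)\Big).$$
Let $Q\to\infty$ through the integers and put $\varepsilon=\sqrt2\pi/Q$. Choose positive multiples $m_j$ of $Q$ with $\frac{\sqrt2}3m_j\varepsilon^3\to s_j$. Then $\sqrt2\,m_j\varepsilon\in2\pi\mathbb Z$ and $m_j\varepsilon^4\to0$. Hence
$$\hat k(\varepsilon\zeta\cdot\nu)^{m_j}\to e^{-is_j(\zeta\cdot\nu)^3}.$$
Fix a large $Q$ and put $\xi=\varepsilon\zeta$. By continuity, the approximation persists for $\gamma$ slightly larger than $\sqrt2$. This proves the claim.

*Step 5: closing the loop.* Let $\tilde W$ be a symmetric partial sum of the Fourier series of $W$, with frequency set $\Gamma$. Obtain $\tilde F$ from $\tilde W$ by applying the multiplier $\hat k(\xi\cdot\nu)^{m_j}$ on the edges of direction $j$. Taking $\Gamma$ large and then using Step 4, we make $\tilde W-W$ and $\tilde F-F$ as small as we like in $C^1$. Lemma 4.1(ii) gives $\tilde W=\tilde G\circ\tilde F$ with $\operatorname{Lip}\tilde G<1$.

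Let $g_i(t)\in X$ be the coordinates of the periodic function $\tilde W(t\xi)$. The coordinates of $\tilde F(t\xi)$ are $K^{m(i)}g_i$, where $m(i)$ is the appropriate $m_j$. They are not all constant, because $\tilde F$ is separating. Choose $0<\eta<1$ with $\operatorname{Lip}\tilde G\le\eta^{\max m_j}$.

On the $\ell^p$ sum of copies of $X$ indexed by the pairs $(i,l)$ with $1\le l\le m(i)$, define
$$(Ty)_{i,l}=\eta\,y_{i,l-1}\quad(l\ge2),\qquad(Ty)_{i,1}=\eta\,\tilde G\big((\eta^{-m(i')}y_{i',m(i')})_{i'}\big)_i.$$
Then $\operatorname{Lip}T\le\eta$, and $u_{i,l}=\eta^lK^lg_i$ is a nonconstant periodic solution of $Lu=Tu$.

Composing $T$ with a coordinate projection transfers the example to $\ell^p(X)$. The Hilbert case was recalled in the introduction. $\blacksquare$

Lemma 4.1 also shows that $\gamma_p(X)$ is an exact threshold if $T$ is only required to contract towards its fixed point.

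**Proposition 4.1** *Let $1<p<\infty$, and consider the Lipschitz maps $T$ of $\ell^p(X)$ that satisfy $|Ty|\le\rho|y|$ for some $\rho<1$ and all $y$. If $\gamma>\gamma_p(X)$, all their trajectories tend to $0$. If $\gamma<\gamma_p(X)$, one of them has a nonconstant periodic trajectory.*

**Proof of Proposition 4.1.** Property $(H_{p,\gamma})$ passes from $X$ to $\ell^p(X)$ by summation. For $\gamma>\gamma_p(X)$, Lemmas 2.1 and 2.2(i) show that $\dot u$ is bounded and $|u|^p$ is integrable. Hence $u\to0$.

For $\gamma<\gamma_p(X)$, there are $\rho<1$ and a smooth compactly supported $f$ with $\|Lf\|_p<\rho\|f\|_p$. Periodize $f$ with a period $P$ more than twice the diameter of its support. Put $u(t)=(f(t+jP/n))_{1\le j\le n}$. The Riemann sums for the $L^p$ norms of $f$, of $Lf$ and of the difference quotients of $f$ converge uniformly. So for large $n$ the curve $u$ is separating and $|Lu(t)|\le\rho|u(t)|$.

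By Lemma 4.1(i), $Lu=G\circ u$ with $G$ Lipschitz. Let $Ty$ be the radial projection of $G(y)$ onto the ball of radius $\rho|y|$. This map is Lipschitz, and $Lu=Tu$. $\blacksquare$

## 5 The critical friction of $L^p$

**Theorem 5.1** *Let $1<p<\infty$, and let $X$ be an infinite dimensional $L^p$ space or Schatten class $S_p$. Then $\gamma^*(X)\ge\sqrt2$, with equality if and only if $p=2$, and*
$$2-\frac C{\log^2p^*}\le\gamma^*(X)\le2-\frac c{\log^2p^*}.$$

**Proof of Theorem 5.1.** These spaces are uniformly convex and uniformly smooth, so Lemma 2.4 and Theorem 3.1 give the upper bound. They contain every $\ell^p_n$ isometrically as the range of a norm one projection. Hence Theorem 4.1, applied to the real line, gives the first assertion.

The lower bound rests on two constructions. In both, $\gamma<2$ is close enough to $2$ that $\delta$ is below a small absolute constant. Note that $\tau\le2\log(1/\delta)$. We put $R=\delta^{-4}$ and $M=\mathbb R/2\pi R\mathbb Z$.

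**Lemma 5.1** *If $\delta$ is small enough and $\delta^{-9}\le p\le\infty$, some strict contraction of some $\ell^p_n$ has a nonconstant periodic trajectory.*

**Proof of Lemma 5.1.** For $0\le h\le\pi R$, set
$$\varrho(h)=2R\sin\frac h{2R}+\delta^2\min(h,1).$$
Let $\mathcal G$ be the translation invariant class of functions $g:M\to\mathbb R$ such that $|g(s)-g(t)|\le\varrho(\operatorname{dist}(s,t))$. We claim that for every $s$ and every $0<h\le\pi R$, some $g\in\mathcal G$ satisfies
$$Kg(s+h)-Kg(s)\ge(1+2\delta^8)\varrho(h).\tag{9}$$
For each $h$, it is enough to find one such $s$.

The ramp $r(t)=t^+$ satisfies $(k*r)'=1-E$ on $t\ge0$. By (1),
$$k*r(\tau+h)-k*r(\tau)=h+\delta\int_0^hE\ge h+\tfrac\delta4\min(h,1)\qquad(0\le h\le\tau+1).\tag{10}$$
Let $\ell=2\tau+1$. The tent $b(t)=(\ell-|t-\ell|)^+$ agrees with $r$ on $(-\infty,\ell]$. By (2), periodizing $b$ or $\min(b,1)$ changes its convolution with $k$, and the derivative of that convolution, by at most $Ce^{-R/2}$ on $[-\pi R,\ell]$.

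If $h\le\tau+1$, let $g$ be the periodization of $(1-\delta^2)b$. It belongs to $\mathcal G$ because $\ell/R\le\delta$. By (10), the increment of $Kg$ over $[\tau,\tau+h]$ is at least
$$(1-\delta^2)\big(h+\tfrac\delta4\min(h,1)\big)-Che^{-R/2}\ge\varrho(h)+\tfrac\delta8\min(h,1).$$
This implies (9).

If $h>\tau+1$, use the interval $[\tau+1-h,\tau+1]$, with midpoint $t_0$. Let $g$ be the sum of $R\sin((t-t_0)/R)$ and the periodization of $\delta^2\min(b,1)$. Then $g\in\mathcal G$. The sinusoid contributes
$$\operatorname{Re}\hat k(1/R)\cdot2R\sin\frac h{2R}\ge2R\sin\frac h{2R}-\frac CR$$
to the increment of $Kg$. Since $\min(b,1)=r-r(\cdot-1)$ on $(-\infty,\ell]$, formula (10) shows that the other term contributes at least $\delta^2(1+\delta/4)-Ce^{-R/2}$. The total is at least $\varrho(h)+\delta^3/8$. As $\varrho\le3R$, this gives (9) again.

For $g\in\mathcal G$, the first two derivatives of $Kg$ are bounded by $C$. Therefore
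$$\frac{Kg(s+h)-Kg(s)}{\varrho(h)}=\frac h{\varrho(h)}\int_0^1(Kg)'(s+\theta h)\,d\theta$$
is $C$-Lipschitz in $(s,h)$. Take a net of mesh $c\delta^8$ in $M\times(0,\pi R]$, with $n\le C\delta^{-24}$ points. At each point choose a function $g_j$ satisfying (9). For $g=(g_1,\dots,g_n)$ and $u=Kg$, we obtain
$$\|u(s)-u(t)\|_\infty\ge(1+\delta^8)\varrho(\operatorname{dist}(s,t))\ge(1+\delta^8)\|g(s)-g(t)\|_\infty.$$

McShane's theorem extends $u(t)\mapsto g(t)$ to a map $T$ of $\ell^\infty_n$ with Lipschitz constant at most $(1+\delta^8)^{-1}$. We have $Lu=Tu$. On $\ell^p_n$, the Lipschitz constant of $T$ is at most $n^{1/p}/(1+\delta^8)<1$. $\blacksquare$

For $p$ near $1$ we build the map directly. We cut a slow sinusoid into thin horizontal slices, which are almost square waves. Under $K$, their overshoots add up to a wave a quarter period out of phase. Delaying that wave turns it into a gain of amplitude.

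**Lemma 5.2** *The conclusion of Lemma 5.1 also holds if $\delta$ is small enough and $\delta^{-9}\le p'\le\infty$.*

**Proof of Lemma 5.2.** Give $M$ its Lebesgue measure, of total mass $2\pi R$. Put $q(t)=\sin(t/R)$ and $\chi_s=1_{\{q>s\}}$. Divide $[-1,1]$ into $n=\lceil R^3\rceil$ intervals $I_j$ of length $\varepsilon=2/n$. Set
$$g_j=\int_{I_j}\chi_s\,ds,\qquad\text{so that}\qquad\sum_jg_j=1+q.$$
Our trajectory will be $u(t)=(Kg_j(\cdot+t))_j$ in $Y=L^p(M;\ell^p_n)$.

Let $\Theta(y)=y-\min(1,y^+)$ be the part of $y$ outside $[0,1]$. Let $\beta=\max(-E,0)$ on $t\ge0$, and $\beta=0$ on $t<0$. By (1), $b:=\int\beta\ge\delta/2$. We claim that the total overshoot $\Omega=\sum_j\varepsilon\,\Theta(Kg_j/\varepsilon)$ satisfies
$$\|\Omega-\beta*\dot q\|_p\le CR^{-2}.\tag{11}$$

For $s\in I_j$, we have $|g_j/\varepsilon-\chi_s|\le1_{\{q\in I_j\}}$ almost everywhere. By (2), $K$ maps $L^1(M)$ to $L^p(M)$ with norm at most $C$. Hence
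$$\Big\|\Omega-\int_{-1}^1\Theta(K\chi_s)\,ds\Big\|_p\le C\varepsilon R\le CR^{-2}.$$

Now fix $s\in(-1,1)$. Let $t_i$ be the successive jump times of $\chi_s$ on $\mathbb R$, with signs $\kappa_i=\pm1$. There are two per period, and the gaps are at least $2R\arccos|s|$. For $t_i<t<t_{i+1}$,
$$K\chi_s(t)=\chi_s(t)-\sum_{l\le i}\kappa_lE(t-t_l),\qquad\beta*\dot\chi_s(t)=\sum_{l\le i}\kappa_l\beta(t-t_l).$$
Since $E\le1$, we have $\Theta(\chi_s(t)-\kappa_iE(t-t_i))=\kappa_i\beta(t-t_i)$. It follows that
$$|\Theta(K\chi_s)(t)-\beta*\dot\chi_s(t)|\le2\sum_{l<i}|E(t-t_l)|\le Ce^{-R\arccos|s|}\,e^{-(t-t_i)/2}.$$
Finally, $\int_{-1}^1e^{-R\arccos|s|}ds\le2R^{-2}$ and $\int_{-1}^1\dot\chi_s\,ds=\dot q$. This proves (11).

Let $S$ be the delay by $\pi R/2$, and let $B$ be convolution with $1_{[-1/2,1/2]}$. Define $G_1:Y\to L^p(M)$ by
$$G_1(f)=B\Big[\sum_j\big(f_j-\varepsilon\Theta(f_j/\varepsilon)\big)+S\sum_j\varepsilon\Theta(f_j/\varepsilon)\Big].$$
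Both $\Theta$ and $y\mapsto y-\Theta(y)$ are nondecreasing. So the splitting of $f$ into these $2n$ pieces is nonexpansive into $L^p(M;\ell^p_{2n})$, and
$$\operatorname{Lip}G_1\le(2n)^{1/p'}\le1+\delta^8.$$

The map $G_1$ commutes with translations, and $G_1(u(0))=B[1+Kq-\Omega+S\Omega]$. The linear operator $y\mapsto B[Ky-\beta*\dot y+S(\beta*\dot y)]$ multiplies $e^{it/R}$ by
$$1+\frac bR-i\,\frac{\gamma+b}R+O(R^{-2}).$$
By (11), there is therefore a number $t_*$ such that
$$G_1(u(t))=1+A\,q(\cdot+t-t_*)+w(\cdot+t),\qquad A\ge1+\tfrac12\delta^5-C\delta^8,\qquad\|\dot w\|_p\le C\delta^8.$$
Here we used $\|(By)'\|_p\le2\|y\|_p$.

Since $R^{1/p'}\le2$, the curve $t\mapsto q(\cdot+t)$ is separating with an absolute constant. The same is then true of $G_1\circ u$. Lemma 4.1(i) gives a $C\delta^8$-Lipschitz map $P$ of $L^p(M)$ with $P(G_1(u(t)))=w(\cdot+t)$. Put
$$G_2(y)=A^{-1}\big(y-P(y)-1\big)(\cdot+t_*),\qquad G_3(y)=\Big(\int_{I_j}1_{\{y>s\}}\,ds\Big)_j.$$
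The map $G_3:L^p(M)\to Y$ is nonexpansive. Thus $T=G_3\circ G_2\circ G_1$ satisfies
$$\operatorname{Lip}T\le\frac{(1+\delta^8)(1+C\delta^8)}A<1,\qquad Tu(t)=(g_j(\cdot+t))_j=Lu(t).$$

It remains to pass to finite dimension. The curves $u$ and $Lu$ are $C^1$ in $Y$, and $u$ is separating because $G_1\circ u$ is. Let $\Pi$ be the conditional expectation for a fine partition of $M$ into equal arcs. Then $\Pi u-u$ and $\Pi Lu-Lu$ are small in $C^1$. By Lemma 4.1(ii), $L\Pi u=\tilde T\Pi u$ for a strict contraction $\tilde T$. The restriction of $\Pi\tilde T$ to the range of $\Pi$ is the required map. $\blacksquare$

**End of the proof of Theorem 5.1.** For bounded $p^*$, the lower bound holds once $C$ is large enough. For large $p^*$, choose $\gamma<2$ such that $\tau=\frac19\log p^*$. Then $\delta$ is small and $\delta^{-9}\le p^*$. Lemma 5.1 or Lemma 5.2 gives $\gamma^*(X)\ge\gamma$, and (2) gives $2-\gamma\le C/\log^2p^*$. $\blacksquare$

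**Remarks.** 1) A strict contraction remains one under a small change of norm. By the Maurey–Pisier theorem [15], an infinite dimensional space $X$ contains almost isometric copies of every $\ell^p_n$ when $p$ is the supremum of its types or the infimum of its cotypes. Hence, if all finite dimensional subspaces of $X$ have critical friction at most $\sqrt2$, then $X$ has every type below $2$ and every cotype above $2$. If their critical frictions have a common bound below $2$, then $X$ has nontrivial type.

2) Theorem 3.1 gives $\gamma^*(L^p)\le\gamma_p(\mathbb R)$. We do not know whether equality holds for some $p\ne2$, or whether $\gamma^*(L^p)=\gamma^*(L^{p'})$.
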